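\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\eapp}{\epsilon_{\mathrm{app}}}
\newcommand{\ebias}{\epsilon_{\mathrm{bias}}}
\newcommand{\Solve}{\mathsf{Solve}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Shorter Global Convergence Analysis for Average Reward\\ Actor-Critic via an Unbiased Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ganesh, Mondal and Aggarwal proved that their Multi-level Monte Carlo Natural Actor-Critic (MLMC-NAC) algorithm converges globally in average-reward Markov decision processes at the rate $\tilde{\cO}(\tmix^3/\sqrt{T})$, up to approximation errors. We give a short proof of this theorem for the same algorithm under the same assumptions. The main observation is that the truncated MLMC estimator equals an \emph{exactly unbiased} estimator outside a rare event. One union bound then replaces the analysis of Markovian bias in both inner loops, and one potential function handles the outer loop. The resulting bound holds for every horizon, and its explicit dependence on the mixing time is linear. When the assumptions hold on all of $\R^d$, a recent argument of Naskar et al.\ gives the theorem without reference to the algorithm. We also shorten that argument by removing its appeal to Ekeland's principle.
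\end{abstract}

\section{Introduction}

In average-reward Reinforcement Learning (RL), an agent improves its policy while following a single Markovian trajectory. Natural actor-critic methods do this in three stages. A critic evaluates the current policy, a regression converts this evaluation into a Natural Policy Gradient (NPG) direction, and the policy parameter moves along that direction. \citet{GMA} showed that, with Multi-level Monte Carlo (MLMC) estimates in the first two stages, the average optimality gap is $\tilde{\cO}(T^{-1/2})$ up to approximation errors. This improved on the rate $\tilde{\cO}(T^{-1/4})$ of \citet{Patel}. Their algorithm does not need to know the mixing time, and their bound does not involve the size of the state space.

Most of their proof concerns bias. An MLMC estimate has the same mean as a long finite average, which is not the stationary mean. They therefore prove a theorem on linear recursions with biased random coefficients, involving five noise parameters, and verify its hypotheses separately for the two inner loops. This leads us to ask:

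\begin{center}
\fbox{\begin{minipage}{0.85\linewidth}
\emph{Can the convergence of MLMC-NAC be proved without following the Markovian bias through any recursion?}
\end{minipage}}
\end{center}

\noindent\textbf{Our Contribution:} We show that it can. Table~\ref{tab} compares the two proofs.
\begin{itemize}
\item MLMC draws a random level and drops its correction term when the level exceeds a cap. For the analysis only, we insert on that event the correction that completes the telescoping sum. The completed estimator is exactly unbiased from every starting state (Lemma~\ref{lem:mlmc}). For a polynomially large cap, it agrees with the real estimator throughout the run with high probability.

\item Both inner loops are then instances of the textbook recursion with unbiased noise (Lemma~\ref{lem:linear}). We compare the NPG loop with its own fixed point, which is affine in the critic's output, so the two estimates combine by the triangle inequality (Lemma~\ref{lem:epoch}).

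\item The outer loop needs one deterministic inequality for one potential (Lemma~\ref{lem:outer}). We do not need a separate stationarity estimate or a bound on the advantage function.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|p{0.17\linewidth}|p{0.40\linewidth}|p{0.32\linewidth}|}
\hline
Step & \citet{GMA} & This paper\\
\hline
Markovian bias & Tracked for each matrix and vector estimate (Lemmas 2, 3, 5) & One union bound\\
\hline
Linear recursion & Biased noise with five parameters (Theorem 2) & Unbiased noise, exact formula for the mean\\
\hline
Critic into NPG & Conditional and unconditional biases (Theorems 3, 4) & An affine map\\
\hline
Policy update & A KL bound and a separate bound on gradient norms & One potential\\
\hline
Rate & $\tilde{\cO}(\tmix^3T^{-1/2})$ for large $T$ & $\tilde{\cO}(\tmix T^{-1/2})$\\
\hline
\end{tabular}
\caption{The two analyses of MLMC-NAC. Both rates treat the other problem constants, including $L$ and $\lambda$, as fixed.}
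\label{tab}
\end{table}

\noindent\textbf{Related works:} We first discuss other routes to the theorem and then the origins of our tools.

\smallskip
\noindent\textbf{Later analyses:} \citet{GAunichain} treat unichain problems with a different algorithm, based on batches. \citet{NA} extend the analysis through biased linear recursions to constraints and neural critics. \citet{GAconcave} treat concave objectives, again with separate KL and stationarity estimates.

\smallskip
\noindent\textbf{The whole-space shortcut:} \citet[Theorem 3.5 and Corollary 3.6]{Naskar} showed that if the policy assumptions hold at every $\theta\in\R^d$, then every policy in the class is already optimal up to $\cO(\sqrt{\ebias})$. For that case, theirs is the shortest earlier proof that we know, and it is shorter than our analysis of the algorithm. Proposition~\ref{prop} is a more elementary version of it, in which one gradient step replaces Ekeland's variational principle. The idea remains theirs. The shortcut does not cover a general parameter set $\Theta\subseteq\R^d$, which the setup of \citet{GMA} allows, and it says nothing about the algorithm. Our main proof, like the original one, uses the compatibility and Fisher assumptions only at the parameters that the algorithm visits.

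\smallskip
\noindent\textbf{Origins of the tools:} Debiasing by a randomized telescoping sum is due to \citet{McLeish} and \citet{RG}. The truncated version for Markovian gradients, with its variance calculation, comes from \citet{DL}; see also \citet{Bez} and \citet{Suttle}. The KL argument is the NPG regret lemma of \citet{AKLM}, who also measure the approximation error along the iterates. \citet{MA} separated the bias of the direction from its second moment in that lemma. Potentials that add a value gap to a KL divergence are used by \citet{Lan} and \citet{Xiao}, and our polarization step is familiar from nonconvex optimization \citep{PAGE}. Lemma~\ref{lem:linear} is a standard calculation \citep{MB}. The coercivity of the critic matrix and the effect of $\eapp$ are computed as in \citet{GMA}. We have not seen the coupling with a completed estimator elsewhere.

\section{Setup}

Consider a Markov decision process $(\mathcal S,\mathcal A,r,P,\rho)$ with rewards in $[0,1]$. The spaces may be infinite. The policies $\pi_\theta$ are indexed by $\theta\in\Theta\subseteq\R^d$ and have scores $\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a|s)$. Norms are Euclidean or operator norms, and $\norm{Z}_{L^2}=(\E\norm{Z}^2)^{1/2}$.

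\begin{assumption}\label{as:erg}
Each policy $\pi$ induces an ergodic state chain, with kernel $P^\pi$ and stationary law $d^\pi$. There is a least integer $\tmix\ge1$ such that $\norm{(P^{\pi_\theta})^{\tmix}(s,\cdot)-d^{\pi_\theta}}_{\mathrm{TV}}\le1/4$ for all $s$ and all $\theta\in\Theta$.
\end{assumption}

The usual submultiplicativity argument \citep[Sections 4.4--4.5]{LP}, which is valid on any state space, gives
\begin{equation}\label{eq:mix}
\norm{(P^{\pi_\theta})^{t}(s,\cdot)-d^{\pi_\theta}}_{\mathrm{TV}}\le2^{-\lfloor t/\tmix\rfloor}\qquad(t\ge0).
\end{equation}
Let $\E_\theta$ denote expectation over a stationary transition $z=(s,a,s')$ of $\pi_\theta$. Let $\E_*$ denote the same for an optimal policy $\pi^*$. The average rewards are $J(\theta)=\E_\theta[r]$ and $J^*=\E_*[r]$. The value and advantage functions are
\begin{align*}
V^\theta(s)&=\sum_{t\ge0}\E_{\pi_\theta}[r(s_t,a_t)-J(\theta)\mid s_0=s],\\
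A^\theta(s,a)&=r(s,a)-J(\theta)+\E[V^\theta(s')\mid s,a]-V^\theta(s).
\end{align*}
By \eqref{eq:mix}, $V^\theta$ is bounded. We use two identities:
\begin{equation}\label{eq:ids}
J^*-J(\theta)=\E_*[A^\theta],\qquad \nabla J(\theta)=\E_\theta[A^\theta\psi_\theta].
\end{equation}
The first is the performance difference identity, which holds because $s$ and $s'$ have the same law under $\E_*$. The second is the policy gradient theorem \citep{Sutton}. That theorem and \eqref{eq:mix} are the only results we quote. The Fisher matrix is $F(\theta)=\E_\theta[\psi_\theta\psi_\theta^\top]$, and the NPG direction is $\omega^*_\theta=F(\theta)^{-1}\nabla J(\theta)$.

\section{The Algorithm}

We recall MLMC-NAC \citep[Algorithm 1]{GMA}, with its inner loops started at zero as in the original proof.

\smallskip
\noindent\textbf{Gradient Estimation via MLMC:} Let $f$ be a vector-valued function of a transition, and let $N=\lfloor\log_2T_{\max}\rfloor$. Write $z_0,z_1,\dots$ for the transitions obtained by following the current policy from the current state, and put $f_j=2^{-j}\sum_{t<2^j}f(z_t)$. Draw an independent level $Q$ with $\Pr(Q=j)=2^{-j}$ for $j\ge1$, and return
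\begin{equation}\label{eq:mlmc}
\hat f=f_0+\begin{cases}2^Q(f_Q-f_{Q-1}),&Q\le N,\\ 0,&Q>N.\end{cases}
\end{equation}
Only the transitions needed for $\hat f$ are collected, at most $N+1$ in expectation. The next call starts at the state where this one ends. Our error bound does not depend on what the algorithm does when $Q>N$.

\smallskip
\noindent\textbf{Inner loops:} Given a matrix $M(z)$, a vector $b(z)$ and a step size $\bar\beta$, the routine $\Solve(M,b,\bar\beta)$ starts at $x_0=0$ and returns $x_H$, where
\begin{equation}\label{eq:solve}
x_{h+1}=x_h-\bar\beta\hat f,\qquad\text{with a new call of \eqref{eq:mlmc} for } f(z)=M(z)x_h-b(z).
\end{equation}
The critic has features $\phi(s)\in\R^m$ with $\norm{\phi(s)}\le1$, and its parameter is $\xi=(\eta,\zeta)\in\R\times\R^m$. The temporal difference error is $\delta_\xi(z)=r(s,a)-\eta+\zeta^\top(\phi(s')-\phi(s))$. Define
\[
M_{\mathbf v}(z)=\begin{bmatrix}c_\beta&0\\ \phi(s)&\phi(s)(\phi(s)-\phi(s'))^\top\end{bmatrix},\qquad
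b_{\mathbf v}(z)=r(s,a)\begin{bmatrix}c_\beta\\ \phi(s)\end{bmatrix}.
\]

\noindent\textbf{Outer loop:} For $k=0,\dots,K-1$, epoch $k$ follows $\pi_{\theta_k}$ and computes, in order,
\[
\xi_k=\Solve(M_{\mathbf v},b_{\mathbf v},\beta),\qquad
\omega_k=\Solve(\psi_{\theta_k}\psi_{\theta_k}^\top,\ \delta_{\xi_k}\psi_{\theta_k},\ \gamma),\qquad
\theta_{k+1}=\theta_k+\alpha\omega_k .
\]

\section{Main Results}

The assumptions are those of \citet{GMA}, in their order. Each is imposed for all $\theta\in\Theta$. Let $\xi^*_\theta=(\eta^*_\theta,\zeta^*_\theta)=\E_\theta[M_{\mathbf v}]^{-1}\E_\theta[b_{\mathbf v}]$, which is well defined by Assumption~\ref{as:pd}.

\begin{assumption}\label{as:app}
$\frac12\E_\theta[(V^\theta(s)-\phi(s)^\top\zeta^*_\theta)^2]\le\eapp$.
\end{assumption}

\begin{assumption}\label{as:pd}
$\zeta^\top\E_\theta[\phi(s)(\phi(s)-\phi(s'))^\top]\zeta\ge\lambda\norm{\zeta}^2$ for all $\zeta$, where $\lambda>0$.
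\end{assumption}

\begin{assumption}\label{as:bias}
The residual $\ell(\theta):=(\E_*[(A^\theta-\psi_\theta^\top\omega^*_\theta)^2])^{1/2}$ satisfies $\frac12\ell(\theta)^2\le\ebias$.
\end{assumption}

\begin{assumption}\label{as:score}
For all $(s,a)$, the score $\psi_\theta(s,a)$ has norm at most $G_1$ and is $G_2$-Lipschitz in $\theta$.
\end{assumption}

\begin{assumption}\label{as:fisher}
$F(\theta)\succeq\mu I$, where $\mu>0$.
\end{assumption}

\noindent\textbf{Comments on the assumptions:} We adopt three conventions that are implicit in the original proof. First, the iterates lie in $\Theta$. Second, the Lipschitz bounds on $\psi_\theta$ and $\nabla J$ hold along segments between points of $\Theta$, so that Taylor's inequality applies. Third, the constant $D_0=\E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_{\theta_0}(\cdot|s))$ is finite. The first two are automatic when $\Theta=\R^d$.

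\begin{theorem}\label{thm}
Suppose that Assumptions \ref{as:erg}--\ref{as:fisher} hold and that $J$ is $L$-smooth. For any $K\ge1$ and $H\ge2$, run MLMC-NAC with
\[
\alpha=\frac{\mu}{L+G_2},\quad \beta=\frac{4\log H}{\lambda H},\quad \gamma=\frac{2\log H}{\mu H},\quad c_\beta=\frac{\lambda+\lambda^{-1}}2,\quad T_{\max}=KH^2 .
\]
Then, for a constant $C$ that depends only on $G_1$, $\mu$ and $\lambda$,
\begin{equation}\label{eq:main}
\begin{split}
J^*-\frac1K\sum_{k=0}^{K-1}\E[J(\theta_k)]\le{}&\frac1K\sum_{k=0}^{K-1}\E[\ell(\theta_k)]+\frac{6G_1^2}{\mu}\sqrt{\eapp}\\
&+\frac{(L+G_2)(1+D_0)}{\mu K}+\frac{C\,\tmix\log^2(KH)}{H}.
\end{split}
\end{equation}
In particular, for $K=\Theta(\sqrt T)$ and $H=\Theta(\sqrt T/\log T)$, the algorithm uses $\cO(T)$ transitions in expectation and
\begin{equation}\label{eq:rate}
J^*-\frac1K\sum_{k=0}^{K-1}\E[J(\theta_k)]\le\cO\big(\sqrt{\ebias}+\sqrt{\eapp}\big)+\tilde{\cO}\big(\tmix T^{-1/2}\big).
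\end{equation}
\end{theorem}

Theorem 1 of \citet{GMA} asserts \eqref{eq:rate} with $\tmix^3$ in place of $\tmix$, for some choice of parameters and sufficiently large $T$. It therefore follows from Theorem~\ref{thm}. Our parameters, like theirs, do not involve $\tmix$. Our cap is $KH^2$ where theirs is $H^2$. The expected cost is logarithmic in the cap, so this changes the expected number of transitions only by a constant factor.

On the whole space, \eqref{eq:rate} also follows from the next statement.

\begin{proposition}[after \citealp{Naskar}]\label{prop}
Suppose that $\Theta=\R^d$, that Assumptions \ref{as:erg} and \ref{as:bias}--\ref{as:fisher} hold, and that $J$ is $L$-smooth. Then $J^*-J(\theta)\le\sqrt{2\ebias}$ for every $\theta$.
\end{proposition}

In that case the supremum of $\ell$ is at least the gap of the worst policy in the class. The bound \eqref{eq:main} avoids this degeneracy because it involves $\ell$ only at the iterates. Appendix~\ref{app:whole} proves the proposition. It also gives an example in which the proposition fails on a proper subset $\Theta$, and in which \eqref{eq:main} fails for a general sequence of parameters even on the whole space.

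\section{Proof Outline}

The four lemmas below assume the hypotheses and parameters of Theorem~\ref{thm}. Their full proofs are in the appendices. Put
\[
\tau=141N\tmix,\qquad \chi=\max\Big\{\frac{2(c_\beta+3)}{\lambda},\frac{G_1^2}{\mu}\Big\},\qquad
\varepsilon=\frac{2\tau\chi^2\log H}{H},\qquad \Delta=\frac{3G_1^2}{\mu}\sqrt{\eapp}.
\]
Here $\chi$ bounds the condition numbers of the two inner problems, and $\varepsilon$ measures their statistical error. Since $\mu I\preceq F(\theta)\preceq G_1^2I$, we have $\chi\ge1$.

\subsection{Policy update analysis}

Define the potential $\Phi$ and the cost $X_\theta(\omega)$ of using a direction $\omega$ in place of $\omega^*_\theta$:
\begin{align*}
\Phi(\theta)&=J^*-J(\theta)+\E_{s\sim d^{\pi^*}}\mathrm{KL}(\pi^*(\cdot|s)\,\|\,\pi_\theta(\cdot|s)),\\
X_\theta(\omega)&=\langle\E_*[\psi_\theta],\omega^*_\theta-\omega\rangle+\tfrac12G_1^2\norm{\omega-\omega^*_\theta}^2 .
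\end{align*}
We have $\Phi\ge0$. Also $X_\theta(\omega)\ge-y+y^2/2\ge-1/2$, where $y=G_1\norm{\omega-\omega^*_\theta}$.

\begin{lemma}\label{lem:outer}
If $\theta$ and $\theta+\alpha\omega$ lie in $\Theta$, then
\[
J^*-J(\theta)\le\ell(\theta)+\frac{\Phi(\theta)-\Phi(\theta+\alpha\omega)}{\alpha}+X_\theta(\omega).
\]
\end{lemma}

\subsection{Completing the MLMC Estimator}

Fix $\theta\in\Theta$ and let $\bar f=\E_\theta[f]$. The \emph{completed estimator} is
\begin{equation}\label{eq:completed}
\tilde f=f_0+\begin{cases}2^Q(f_Q-f_{Q-1}),&Q\le N,\\ 2^N(\bar f-f_N),&Q>N.\end{cases}
\end{equation}
The learner cannot compute $\tilde f$, because $\bar f$ is unknown. However, $\tilde f=\hat f$ unless $Q>N$, and this event has probability $2^{-N}\le2/T_{\max}$. We call a loop or an epoch \emph{completed} if it uses $\tilde f$ in place of $\hat f$.

\begin{lemma}\label{lem:mlmc}
If $\norm{f(z)}\le B$ for all $z$, then from every starting state $\E[\tilde f]=\bar f$ and $\E\norm{\tilde f}^2\le\tau B^2$.
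\end{lemma}

\subsection{Analysis of an Unbiased Linear Recursion}

\begin{lemma}\label{lem:linear}
Let $\varepsilon\le1/2$, $\theta\in\Theta$ and $\bar M=\E_\theta[M]$. Suppose that for some $\kappa,R>0$ and all $x,z$,
\[
x^\top\bar Mx\ge\kappa\norm{x}^2,\qquad \norm{M(z)}\le\kappa\chi,\qquad \norm{b(z)}\le\kappa R .
\]
Then $x^*=\bar M^{-1}\E_\theta[b]$ has norm at most $R$. From every starting state, the completed loop \eqref{eq:solve} with $\bar\beta=2\log H/(\kappa H)$ satisfies
\[
\norm{\E[x_H]-x^*}\le\varepsilon R,\qquad \norm{x_H-x^*}_{L^2}\le3\sqrt{\varepsilon}\,R .
\]
\end{lemma}

\subsection{Critic and NPG Analysis}

The expectation of $X_\theta(\omega)$ depends only on the mean error and the mean squared error of $\omega$. Two applications of Lemma~\ref{lem:linear} control both.

\begin{lemma}\label{lem:epoch}
Let $\varepsilon\le1/2$. For every $\theta\in\Theta$ and every starting state, the direction $\tilde\omega$ returned by a completed epoch satisfies
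\[
\E[X_\theta(\tilde\omega)]\le\Delta+\Delta^2+1800\chi^4\varepsilon .
\]
\end{lemma}

To prove Theorem~\ref{thm}, we sum Lemma~\ref{lem:outer} along the real run and replace each direction by its completed counterpart. With probability at least $1-4/H$, this replacement changes nothing. On the remaining event we use that the optimality gap is at most $1$.

\section{Conclusions}

The convergence theorem for MLMC-NAC follows from one potential inequality, the standard analysis of an unbiased linear recursion, and a union bound. The cost is a larger cap $T_{\max}$, which affects the expected sample count by a constant factor. Lemma~\ref{lem:mlmc} does not use linearity, so the same coupling may shorten other analyses of MLMC methods with a bounded performance measure.

\appendix

\section{Proof of Lemma \ref{lem:outer}}

Write $F=F(\theta)$, $\omega^*=\omega^*_\theta$ and $u=\E_*[\psi_\theta]$. Apply Taylor's inequality to $J$ and to $\log\pi_\theta(a|s)$. Since $\alpha(L+G_2)=\mu$, we get
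\[
\frac{\Phi(\theta)-\Phi(\theta+\alpha\omega)}{\alpha}\ge\langle u,\omega\rangle+\langle\nabla J(\theta),\omega\rangle-\frac\mu2\norm{\omega}^2 .
\]
Because $\nabla J(\theta)=F\omega^*$ and $\mu I\preceq F\preceq G_1^2I$,
\[
2\langle\nabla J(\theta),\omega\rangle=\omega^\top F\omega+\omega^{*\top}F\omega^*-(\omega-\omega^*)^\top F(\omega-\omega^*)\ge\mu\norm{\omega}^2-G_1^2\norm{\omega-\omega^*}^2 .
\]
The terms in $\norm{\omega}^2$ cancel, so the right side of the first display is at least $\langle u,\omega^*\rangle-X_\theta(\omega)$. It remains to note that, by \eqref{eq:ids} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:gap}
J^*-J(\theta)=\E_*[A^\theta-\psi_\theta^\top\omega^*]+\langle u,\omega^*\rangle\le\ell(\theta)+\langle u,\omega^*\rangle .
\end{equation}
This proves the lemma.\qed

\section{Proof of Lemma \ref{lem:mlmc}}

We may generate all of $z_0,\dots,z_{2^N-1}$ first and then draw $Q$ independently. Given this trajectory, the mean of \eqref{eq:completed} over $Q$ is
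\[
f_0+\sum_{j=1}^N(f_j-f_{j-1})+(\bar f-f_N)=\bar f .
\]
This proves the first claim.

For the second, put $y_t=f(z_t)-\bar f$, so that $\norm{y_t}\le2B$. For $i\ge0$, the Markov property and \eqref{eq:mix} give
\[
\norm{\E[y_{t+1+i}\mid z_0,\dots,z_t]}\le2B\cdot2^{-\lfloor i/\tmix\rfloor}.
\]
These bounds sum over $i$ to $4B\tmix$. Expanding the square,
\[
\E\Big\|\sum_{t<n}y_t\Big\|^2\le n\,(4B^2+2\cdot2B\cdot4B\tmix)\le nv,\qquad v:=20\tmix B^2 .
\]
Hence $\E\norm{f_j-\bar f}^2\le2^{-j}v$, and therefore $\E\norm{f_j-f_{j-1}}^2\le6\cdot2^{-j}v$. Given the trajectory, $f_0$ is a constant and $\bar f$ is the mean of $\tilde f$. The mean minimizes the expected squared distance, so
\[
\E\norm{\tilde f-\bar f}^2\le\E\norm{\tilde f-f_0}^2=\sum_{j=1}^N2^j\E\norm{f_j-f_{j-1}}^2+2^N\E\norm{\bar f-f_N}^2\le(6N+1)v .
\]
Adding $\norm{\bar f}^2\le B^2$ and using $N\ge1$ gives $\E\norm{\tilde f}^2\le141N\tmix B^2$.\qed

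\section{Proof of Lemma \ref{lem:linear}}

The first hypothesis gives $\norm{\bar M^{-1}}\le1/\kappa$, so $\norm{x^*}\le R$. Put $e_h=x_h-x^*$ and $q=\bar\beta\kappa=2\log H/H$. Then $\varepsilon=q\tau\chi^2$, $1/H\le q\le\varepsilon\le1/2$, and $(1-q)^H\le H^{-2}$.

The function $f(z)=M(z)x_h-b(z)$ has stationary mean $\bar Me_h$ and norm at most $\kappa\chi(\norm{e_h}+2R)$. Apply Lemma~\ref{lem:mlmc} conditionally on the history before step $h$, and write $\E_h$ for this conditional expectation. We obtain $\E_h[e_{h+1}]=(I-\bar\beta\bar M)e_h$ and
\[
\E_h\norm{e_{h+1}}^2\le(1-2q)\norm{e_h}^2+q\varepsilon(\norm{e_h}+2R)^2\le(1-q)\norm{e_h}^2+8q\varepsilon R^2 .
\]
Iterating from $\norm{e_0}\le R$ gives $\E\norm{e_H}^2\le(H^{-2}+8\varepsilon)R^2\le9\varepsilon R^2$.

The mean error is exactly $\E[e_H]=(I-\bar\beta\bar M)^He_0$. Since $\norm{I-\bar\beta\bar M}^2\le1-2q+q^2\chi^2\le1-q$, its norm is at most $R/H\le\varepsilon R$.\qed

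\section{Proof of Lemma \ref{lem:epoch}}

We drop $\theta$ from $F$, $\psi$, $\omega^*$ and $\xi^*$.

\smallskip
\noindent\textbf{The critic.} We have $\norm{M_{\mathbf v}(z)}\le c_\beta+3$ and $\norm{b_{\mathbf v}(z)}\le c_\beta+1$. For $\xi=(\eta,\zeta)$, Assumption~\ref{as:pd} and the inequality $|\eta|\norm{\zeta}\le\eta^2/(2\lambda)+\lambda\norm{\zeta}^2/2$ give
\[
\xi^\top\E_\theta[M_{\mathbf v}]\xi\ge c_\beta\eta^2-|\eta|\norm{\zeta}+\lambda\norm{\zeta}^2\ge\tfrac\lambda2\norm{\xi}^2 .
\]
So Lemma~\ref{lem:linear} applies with $\kappa=\lambda/2$ and $R=\chi$. For the output $\tilde\xi$ of the completed critic loop, it gives
\begin{equation}\label{eq:critic}
\norm{\xi^*}\le\chi,\qquad \norm{\E[\tilde\xi]-\xi^*}\le\varepsilon\chi,\qquad \norm{\tilde\xi-\xi^*}_{L^2}\le3\sqrt\varepsilon\,\chi .
\end{equation}

\noindent\textbf{The NPG loop.} Define $w(\xi)=F^{-1}\E_\theta[\delta_\xi\psi]$. This map is affine and $(3G_1/\mu)$-Lipschitz. Moreover, $|\delta_\xi|\le1+3\norm{\xi}$. Conditionally on the critic loop, Lemma~\ref{lem:linear} therefore applies to the NPG loop with
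\[
\kappa=\mu,\qquad x^*=w(\tilde\xi),\qquad R=G_1(1+3\norm{\tilde\xi})/\mu .
\]
By \eqref{eq:critic}, $G_1\norm{R}_{L^2}\le\chi(1+3\chi+9\sqrt\varepsilon\chi)\le11\chi^2$. Now split
\[
\tilde\omega-w(\xi^*)=[\tilde\omega-w(\tilde\xi)]+[w(\tilde\xi)-w(\xi^*)].
\]
Lemma~\ref{lem:linear} controls the first bracket. The second is controlled by \eqref{eq:critic}, since $\E[w(\tilde\xi)]=w(\E[\tilde\xi])$. Thus
\begin{equation}\label{eq:npg}
\begin{aligned}
G_1\norm{\E[\tilde\omega]-w(\xi^*)}&\le\varepsilon\,(11\chi^2+3\chi^2)=14\chi^2\varepsilon,\\
G_1\norm{\tilde\omega-w(\xi^*)}_{L^2}&\le3\sqrt\varepsilon\,(11\chi^2+3\chi^2)=42\chi^2\sqrt\varepsilon .
\end{aligned}
\end{equation}

\noindent\textbf{The approximation error.} The first row of the equation for $\xi^*$ says that $\eta^*=J(\theta)$. Put $g(s)=\phi(s)^\top\zeta^*-V^\theta(s)$. The definition of $A^\theta$ and \eqref{eq:ids} give
\[
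w(\xi^*)-\omega^*=F^{-1}\E_\theta[(g(s')-g(s))\psi].
\]
Both $s$ and $s'$ have law $d^{\pi_\theta}$, so Assumption~\ref{as:app} yields $G_1\norm{w(\xi^*)-\omega^*}\le2G_1^2\sqrt{2\eapp}/\mu\le\Delta$. Combining this with \eqref{eq:npg},
\[
\E[X_\theta(\tilde\omega)]\le(\Delta+14\chi^2\varepsilon)+\tfrac12(\Delta+42\chi^2\sqrt\varepsilon)^2\le\Delta+\Delta^2+1800\chi^4\varepsilon,
\]
as claimed.\qed

\section{Proof of Theorem \ref{thm}}

We prove \eqref{eq:main} with $1800\chi^4\varepsilon+6/H$ as its last term. This has the stated form because $N\le3\log(KH)$. The left side of \eqref{eq:main} is at most $1$, so we may assume that $\varepsilon\le1/2$ and $\Delta\le1$.

Alongside each real epoch $k$, run a completed epoch with the same parameter $\theta_k$ and the same starting state. The two share their levels. They also share their transitions until the first call with $Q>N$, and from that call on the completed epoch draws its own. Its output $\tilde\omega_k$ is never fed back into the algorithm. Put $Y_k=X_{\theta_k}(\tilde\omega_k)$. Then $Y_k\ge-1/2$, and Lemma~\ref{lem:epoch}, applied conditionally on the history before epoch $k$, gives
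\[
\E[Y_k]\le2\Delta+1800\chi^4\varepsilon .
\]

Let $\mathcal B$ be the event that at least one of the $2KH$ levels exceeds $N$. A union bound gives $\Pr(\mathcal B)\le4KH/T_{\max}=4/H$. On every sample path,
\begin{equation}\label{eq:path}
\frac1K\sum_{k=0}^{K-1}\big(J^*-J(\theta_k)\big)\le\frac1K\sum_{k=0}^{K-1}\big(\ell(\theta_k)+Y_k\big)+\frac{\Phi(\theta_0)}{\alpha K}+\frac32\,\mathbf 1_{\mathcal B}.
\end{equation}
Indeed, outside $\mathcal B$ we have $\tilde\omega_k=\omega_k$ for all $k$, and \eqref{eq:path} follows by summing Lemma~\ref{lem:outer} and using $\Phi(\theta_K)\ge0$. On $\mathcal B$, the left side is at most $1$ and the right side is at least $-\frac12+\frac32$.

Taking expectations in \eqref{eq:path} and using $\Phi(\theta_0)\le1+D_0$ proves \eqref{eq:main}. The rate \eqref{eq:rate} follows because $\ell\le\sqrt{2\ebias}$ on $\Theta$. The expected number of transitions is at most $2KH(N+1)$, which is $\cO(T)$ for the stated $K$ and $H$.\qed

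\section{Proof of Proposition \ref{prop}}\label{app:whole}

Let $J_{\inf}=\inf_{\theta\in\R^d}J(\theta)\ge0$. One step of gradient \emph{descent} gives
\[
J_{\inf}\le J\big(\theta-\nabla J(\theta)/L\big)\le J(\theta)-\norm{\nabla J(\theta)}^2/(2L).
\]
Together with \eqref{eq:gap}, this shows that for every $\theta$,
\[
J^*-J(\theta)\le\sqrt{2\ebias}+\frac{G_1}{\mu}\norm{\nabla J(\theta)}\le\sqrt{2\ebias}+\frac{G_1}{\mu}\sqrt{2L\,(J(\theta)-J_{\inf})}.
\]
Letting $J(\theta)$ tend to $J_{\inf}$ gives $J^*-J_{\inf}\le\sqrt{2\ebias}$.\qed

\medskip
\noindent\textbf{Limits of this argument.} The following example is not used in any proof. Let $\mathcal S=\{-1,1\}$, with the next state always uniform, and let $\phi(s)=s$. Take $\mathcal A=\{0,1,2\}$, $r(s,a)=\mathbf 1\{a=0\}$ and
\[
\pi_\theta(a|s)=\tfrac13+\tfrac16\cos(\theta-2\pi a/3),\qquad\theta\in\R .
\]
Here $V^\theta=0$ and $\zeta^*_\theta=0$. All the assumptions hold, with $\tmix=\lambda=G_1=1$, $\mu=1/12$ and $\eapp=0$. We have $J^*=1$ and $J(\theta)=\frac13+\frac16\cos\theta$. The Cauchy--Schwarz inequality in \eqref{eq:ids} gives $(J')^2\le J(1-J)F$. Hence $\ell=1-J-(J')^2/(JF)$, and
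\[
J^*-J(\theta)-\ell(\theta)=\frac{J'(\theta)^2}{J(\theta)F(\theta)}\ge\frac{\sin^2\theta}{18}.
\]
It follows that $\max_{[-1,1]}\ell<J^*-J(1)$, so the conclusion of Proposition~\ref{prop} fails for $\Theta=[-1,1]$. For $\Theta=\R$, the bound \eqref{eq:main} implies $\frac1K\sum_k\E[\sin^2\theta_k]=\tilde{\cO}(T^{-1/2})$. This is false for the constant sequence $\theta_k=\pi/2$, so any proof of \eqref{eq:main} must use the updates.

\end{document}
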